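\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Picard--Duhamel Horizons: Divergence and Repair of\\ Time-Parallel Sweeps for Dispersive Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Picard--Duhamel iteration integrates an evolution equation in parallel over time, and it converges on every interval when the nonlinearity is globally Lipschitz. We ask how far it reaches for the polynomial nonlinearities of dispersive equations, and show that it stops at a finite time, its \emph{horizon}, even when the solution is global. For the cubic Schr\"odinger equation with coupling $\e$ and datum $f\neq0$, the iterates grow doubly exponentially on $[0,T]$ once $\e T\|f\|_2^2>3\sqrt3$, whatever the dimension, dispersion or spectral truncation. For periodic KdV, the horizon is finite for every nonconstant analytic datum and every coupling, with at most one exceptional coupling per datum. It equals $\e^{-2+o(1)}$ for data of mean zero and $\e^{-1+o(1)}$ otherwise. Clipping the Fourier coefficients between sweeps restores convergence for KdV on every interval, with a number of sweeps independent of the resolution.
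\end{abstract}

\section{Introduction}

Picard--Duhamel iteration solves $u_t=Au+\e F(u)$ by propagating the linear part exactly and evaluating $F$ on the previous trajectory. It is the usual way to construct local solutions of dispersive equations. Bizzi et al.~\cite{papi} recently made it the basis of a time-parallel integrator, PaPi, in which each update, or \emph{sweep}, is a parallel scan over the whole time interval. They prove convergence on arbitrarily long intervals, and they observe on the sine-Gordon equation that each sweep lengthens the window on which the iterate is accurate.

Their theorem assumes that $F$ is globally Lipschitz. This holds for sine-Gordon and for networks with Lipschitz activations. It fails for the Korteweg--de Vries (KdV) and Burgers nonlinearities that their networks are trained to reproduce. One might expect the hypothesis to be harmless when the solution stays bounded, since errors travel only forward in time and each sweep could gain some ground on the last. So we ask: \emph{for a globally well-posed equation such as KdV, does the accurate window eventually cover every interval?}

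It does not, and the failure needs neither large data nor instability. Once an iterate is large, the next sweep raises it to a power faster than time integration can reduce it. We show that resonant interactions force the iterates into this regime. Specifically:

\begin{itemize}
\item For Hamiltonian equations with a power nonlinearity, including the nonlinear Schr\"odinger equation (NLS) and modified KdV, we bound the horizon explicitly for every nonzero datum and for warm starts (Theorem~\ref{thm:ham}). The trapezoidal scheme of~\cite{papi} diverges too, on every time grid (Theorem~\ref{thm:trap}).
\item For KdV, whose nonlinear energy has no sign, we prove that the horizon is finite by a different argument, and we determine its exponent at weak coupling (Theorem~\ref{thm:kdv}).
\item We give a clipped sweep for KdV that converges on every interval at the rate $(CT/k)^{k/2}$, uniformly in the number of modes (Theorem~\ref{thm:clip}).
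\end{itemize}

\section{Related Work}

\textbf{Picard iteration on long intervals.}
Factorial convergence for Lipschitz fields goes back to Lindel\"of~\cite{lindelof}. It underlies waveform relaxation~\cite{nevanlinna,gander} and the analysis in~\cite{papi}. For superlinear fields, one usually gives a sufficient bound on the interval length~\cite{botchev} or restarts on subintervals~\cite{peet}. Lu et al.~\cite{lu} relate the conditioning of time-parallel solvers to the stability of the flow. Our obstruction is present for stable solutions as well.

\textbf{Failure of successive approximations.}
M\"uller's classical counterexample~\cite{muller} uses a field that is not locally Lipschitz. For dispersive equations, Bourgain~\cite{bourgain} proved convergence on short intervals, and unboundedness of one fixed iterate in a rough norm is a standard route to ill-posedness~\cite{bejenaru}. We fix a smooth datum and let the number of sweeps grow. We know of no earlier upper bound on the interval of convergence for NLS or KdV that holds for general data. Our Lemma~\ref{lem:three} combines two older ideas: the log-convexity of Schwarz constants in the power method, and the time weights of the test function method~\cite{mitidieri}.

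\textbf{Normal forms and truncation.}
Our integration by parts for KdV, its resonant cubic term, and the split into high and low frequencies are those of Babin, Ilyin and Titi~\cite{bit}. Truncating a nonlinearity inside a fixed-point scheme is also standard~\cite{debouard,beck}. The point of Theorem~\ref{thm:clip} is that modewise truncation is compatible with the normal form, so no derivative is lost. Rates $C^k/(k!)^\theta$ appear in an abstract setting, with stochastic applications, in~\cite{wei}.

\section{Method}

\subsection{Background}

Let $\e>0$ and $\Phi_t=e^{tA}$. For the problem
\begin{equation}\label{eq:ivp}
u_t=Au+\e F(u),\qquad u(0)=f,
\end{equation}
the Picard--Duhamel sweep is
\begin{equation}\label{eq:sweep}
u^{(k+1)}(t)=\Phi_tf+\e\int_0^t\Phi_{t-s}F(u^{(k)}(s))\dd s .
\end{equation}
Unless stated otherwise, we use the \emph{cold start} $u^{(0)}=\Phi_tf$. The \emph{horizon} $T_*$ is the supremum of those $T$ for which $u^{(k)}$ converges uniformly in space and in $t\in[0,T]$. If $F$ is $L$-Lipschitz and $\|A\|\le\alpha$, then \cite[Theorem~1]{papi} bounds the error by
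\begin{equation}\label{eq:papi}
C\,\frac{L^k(\e t)^{k+1}}{(k+1)!}\,e^{(\alpha+\e L)t},
\end{equation}
so there is no finite horizon.

An elementary example shows what can change. For $x'=-x^2$, $x(0)=1$, the solution is $1/(1+t)$. The $k$th iterate is a polynomial of degree $2^k-1$, and the modulus $c_k$ of its leading coefficient satisfies $c_{k+1}=c_k^2/(2^{k+1}-1)$. Hence $c_k\ge4^{-2^k}$. By Chebyshev's theorem, the iterate reaches $2c_k(T/4)^{2^k-1}$ on $[0,T]$, so it diverges for $T>16$. With a dispersive linear part the iterates oscillate in time, and this argument no longer applies.

\subsection{Hamiltonian Equations with a Power Nonlinearity}\label{sec:ham}

Let $\cH$ be a closed real-linear subspace of $L^2(\Omega;\mathbb C)$, where $\Omega$ is a probability space. Write $\langle u,v\rangle=\operatorname{Re}\int u\bar v$, and let $P$ be the orthogonal projection onto $\cH$. We assume that $\Phi_t$ is a strongly continuous group of isometries of $\cH$ and that
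\begin{equation}\label{eq:ham}
SF(u)=P(|u|^{d-1}u),\qquad d>1,
\end{equation}
where $S$ is an injective skew-adjoint operator on $\cH$ that commutes with $\Phi_t$ and has $\|S\|\le1$.

The choice $S=\pm i$ gives focusing or defocusing NLS with any self-adjoint linear part, including its Galerkin and collocation discretizations. The choice $S=\pm\partial_x^{-1}$, $d=3$, on real mean-zero functions on $\T=\mathbb R/2\pi\mathbb Z$, gives modified KdV.

We require the iterates to exist in the sense that $u^{(k)}$ is continuous in $L^{2d}$ and $F(u^{(k)})$ is continuous in $\cH$. This is automatic if $\cH\subset L^\infty$ is finite dimensional. It also holds on a torus if $f$ and $u^{(0)}$ are smooth, $d$ is an odd integer, and $\Phi_t$ is a Fourier multiplier.

During training, PaPi starts from a trajectory computed for slightly different parameters. We model this \emph{warm start} by the exact solution at a smaller coupling $\e'$. The cold start is the case $\e'=0$. Put
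\[
q=\frac{d+1}{d-1},\qquad \kappa_d=\frac{d}{d-1}\,q\,(q+1)^{1/q},\qquad\text{so that }\kappa_3=3\sqrt3 .
\]

\begin{theorem}\label{thm:ham}
Let $f\ne0$ and $0\le\e'<\e$. Let $u^{(0)}$ be a solution of \eqref{eq:ivp} on $[0,T]$ with coupling $\e'$ and constant $L^2$ norm. Then, for all $k\ge0$,
\[
\sup_{t\le T}\|u^{(k)}(t)\|_{d+1}^{d-1}\ \ge\ \frac{\kappa_d}{\e T}\,\Theta^{-d^k},
\qquad \Theta=\frac{\e'}{\e}+\frac{\kappa_d}{\e T\|f\|_2^{d-1}} .
\]
In particular, the iterates grow doubly exponentially if $(\e-\e')\,T\,\|f\|_2^{d-1}>\kappa_d$.
\end{theorem}

The $L^2$ norm is conserved in both examples above. The proof evaluates the symplectic form on two consecutive iterates, and it uses no derivatives of the data.

\subsection{Discretization}

With $h=T/N$, the trapezoidal scheme of~\cite{papi} starts from $\bar u^{(0)}_j=\Phi_{jh}f$ and sets
\begin{equation}\label{eq:trap}
\bar u^{(k+1)}_0=f,\qquad
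\bar u^{(k+1)}_{j+1}=\Phi_h\bar u^{(k+1)}_j+\frac{\e h}{2}\Big(\Phi_hF(\bar u^{(k)}_j)+F(\bar u^{(k)}_{j+1})\Big).
\end{equation}

\begin{theorem}\label{thm:trap}
In the setting of Section~\ref{sec:ham}, let $\cH\subset L^\infty$ be finite dimensional. There is a constant $C$, depending on $\cH$, $S$ and $d$ but not on $A$ or $N$, such that $\e T\|f\|_2^{d-1}\ge C$ implies
\[
\max_{0\le j\le N}\|\bar u_j^{(k)}\|_2\ge2^{d^k}\|f\|_2\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\subsection{The Korteweg--de Vries Equation}

We next take $A=-\partial_x^3$ and $F(u)=-(u^2)_x$ on $\T$, with $u$ real:
\begin{equation}\label{eq:kdv}
u_t+u_{xxx}+\e(u^2)_x=0,\qquad u(0)=f .
\end{equation}
Smooth solutions are global. The conservation laws at the levels of $L^2$ and $H^2$ bound $\sup_t\|u(t)\|_{H^2}$ in terms of $\|f\|_{H^2}$, uniformly for $\e$ in a bounded set~\cite{bona}. The nonlinear energy $\int u^3$ has no sign, so Theorem~\ref{thm:ham} does not apply.

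\begin{theorem}\label{thm:kdv}
Let $f$ be real-analytic and nonconstant, with mean $m$. Set $\gamma=1$ if $m\ne0$ and $\gamma=2$ if $m=0$.
\begin{enumerate}
\item[(a)] For every $\e>0$, with at most one exception when $m=0$, there are $T<\infty$ and $c>0$ such that
\[
\sup_{[0,T]\times\T}|u^{(k)}|\ge\exp(c\,2^k)\qquad\text{for all large }k .
\]
\item[(b)] There is $c_f>0$ such that, for every $\theta>0$ and all sufficiently small $\e$,
\[
c_f\,\e^{-\gamma}\le T_*\le\e^{-\gamma-\theta}.
\]
\end{enumerate}
\end{theorem}

The main step is an escape criterion (Lemma~\ref{lem:escape}): the sequence diverges if a single iterate exceeds $\e^{-1}$ times a power of $\log(3+\e T)$. A secular term, which grows like a power of $T$, eventually crosses this threshold.

\subsection{Clipped Sweeps and Error Bounds}

Let $f$ have mean zero. This loses no generality: one can subtract the mean and move the resulting term $-2\e m\partial_x$ into $A$, which only translates the iterates in space. Write $u_n$ for Fourier coefficients, and let $P_M$ project onto $|n|\le M$, where $1\le M\le\infty$. Define
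\[
[u]_s=\sup_{n\ne0}|n|^s|u_n|,\qquad (\Pi u)_n=u_n\min\Big\{1,\frac{R}{n^2|u_n|}\Big\}.
\]
Starting from $u^{(0)}=\Phi_tP_Mf$, the \emph{clipped sweep} is
\begin{equation}\label{eq:clip}
u^{(k+1)}(t)=\Phi_tP_Mf-\e\int_0^t\Phi_{t-s}P_M\partial_x\big(\Pi u^{(k)}(s)\big)^2\dd s .
\end{equation}
Clipping acts separately on each mode at each time, so the sweep remains parallel.

\begin{theorem}\label{thm:clip}
Let $u$ solve $u_t+u_{xxx}+\e P_M(u^2)_x=0$, $u(0)=P_Mf$, with $[u(t)]_2\le R/2$ on $[0,T]$. For all $k\ge0$ and $\lambda\ge70\e R$, the iterates \eqref{eq:clip} satisfy
\begin{equation}\label{eq:cliperr}
\sup_{t\le T}\,[u^{(k)}(t)-u(t)]_2\le R\Big(\frac{70\e R}{\lambda}\Big)^ke^{\lambda^2T}.
\end{equation}
Consequently, for an absolute constant $C$ and all $k\ge C\e^2R^2T$, the error is at most $R\,(C\e^2R^2T/k)^{k/2}$.
\end{theorem}

Accuracy $\delta<R$ therefore takes $O(1+\e^2R^2T+\log(R/\delta))$ sweeps. For smooth $f$ and $M=\infty$, the conservation laws give one $R$ for all $T$. For smooth $f$ and fixed $T$, one $R$ serves for all $M$, because the Galerkin solutions converge in $L^2$ faster than any power of $M$~\cite{maday}. By comparison, \eqref{eq:papi} has $\alpha=M^3$ and $L$ of order $M$ here. Even without the factor $e^{\alpha t}$, it asks for a number of sweeps proportional to $M$.

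All four theorems are proved in Appendix~\ref{app:proofs}.

\section{Examples}

\textbf{Cubic NLS.}
For the cold start, Theorem~\ref{thm:ham} reads
\[
\sup_{t\le T}\|u^{(k)}(t)\|_4\ge\|f\|_2\Big(\frac{\e T\|f\|_2^2}{3\sqrt3}\Big)^{(3^k-1)/2}.
\]
Take $\e T\|f\|_2^2=2\pi$, which for a plane wave is one turn of the nonlinear phase. Then the eighth iterate exceeds $10^{270}\|f\|_2$, for every datum. On a torus, the contraction principle in the Wiener algebra gives $T_*\ge c\,\e^{-1}(\sum_n|f_n|)^{-2}$. For fixed smooth $f\neq0$, the horizon therefore has exact order $1/\e$.

\textbf{KdV.}
The benchmark in~\cite{papi} starts from a soliton, which has nonzero mean, and keeps only the dispersion in $A$. Theorem~\ref{thm:kdv}(b) shows that at weak coupling, moving the mean into $A$ doubles the exponent of the horizon. If $f$ is a trigonometric polynomial of degree $M_0$, the unclipped Galerkin iterates agree with the untruncated ones while $2^kM_0\le M$. On the interval in Theorem~\ref{thm:kdv}(a), they therefore reach size $e^{c'M}$ within $\log_2M$ sweeps when $M$ is large.

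\textbf{Burgers.}
Lemma~\ref{lem:escape} also covers $u_t+\e(u^2)_x=u_{xx}$. Taking $j=0$ and $T=1$ there shows that, for every nonconstant analytic datum, the iterates diverge on $[0,1]$ once $\e$ is large.

\textbf{Learned nonlinearities.}
These results are consistent with the theorem and experiments of~\cite{papi}, which concern Lipschitz fields. They do restrict how such a field can converge. Suppose it agrees with the true nonlinearity on the ball of radius $\rho$ in the supremum norm. On the intervals above, its iterates leave that ball within $O(\log\log\rho)$ sweeps. Convergence thus depends on values of the field far from the solution.

\section{Conclusions}

For NLS and KdV, Picard--Duhamel iteration has a finite horizon set by the resonant time scale, even when the solution is global. For KdV, modewise clipping removes the horizon and makes the number of sweeps independent of the resolution.

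We have not excluded the exceptional coupling in Theorem~\ref{thm:kdv}(a) or removed $\theta$ from part (b). We have not shown that doubly exponential growth begins exactly at $T_*$. For KdV with a fixed number of modes, we prove a large transient but not divergence. Finally, Theorem~\ref{thm:clip} assumes exact time integrals, and we have not tested the clipped scheme numerically.

\appendix
\section{Proof of Divergence and Error Bounds}\label{app:proofs}

We begin with four lemmas. The first is for the setting of Section~\ref{sec:ham}.

\begin{lemma}\label{lem:three}
Let $\psi(t)=\frac{q+1}{T}(1-t/T)^q$, a probability density on $[0,T]$, and put
\[
a_k=\Big(\int_0^T\psi\,\|u^{(k)}\|_{d+1}^{d+1}\dd t\Big)^{1/(d+1)},\qquad
\delta=\frac{q(q+1)^{1/q}}{\e T}.
\]
If $u^{(k)}$ and $u^{(k+1)}$ are the sweeps of $u^{(k-1)}$ and $u^{(k)}$, then
\[
a_k^{d+1}\le a_{k+1}\big(a_{k-1}^d+\delta a_k\big).
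\]
\end{lemma}

\begin{proof}
Let $W=\langle Su^{(k+1)},u^{(k)}\rangle=\langle S\Phi_{-t}u^{(k+1)},\Phi_{-t}u^{(k)}\rangle$. Both entries of the last expression are $C^1$ in $\cH$. By \eqref{eq:sweep}, \eqref{eq:ham} and the skewness of $S$,
\[
W'=\e\|u^{(k)}\|_{d+1}^{d+1}-\e\big\langle u^{(k+1)},|u^{(k-1)}|^{d-1}u^{(k-1)}\big\rangle .
\]
Since $W(0)=\langle Sf,f\rangle=0$ and $\psi(T)=0$, we have $\int\psi W'=-\int\psi'W$. H\"older's inequality gives
\[
a_k^{d+1}\le a_{k+1}a_{k-1}^d+\frac1\e\int_0^T|\psi'|\,|W|\dd t .
\]
As $\Omega$ has measure one, $|W|\le\|u^{(k+1)}\|_{d+1}\|u^{(k)}\|_{d+1}$. Because $\frac1q+\frac2{d+1}=1$, the last integral is at most
\[
a_{k+1}a_k\Big(\int_0^T|\psi'/\psi|^q\,\psi\dd t\Big)^{1/q}=a_{k+1}a_k\,\frac{q(q+1)^{1/q}}{T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:escape}
Let $F(u)=-(u^2)_x$ on $\T$, let $A$ be $-\partial_x^3$ or $\partial_x^2$, and let $f$ be real-analytic and nonconstant. For $\e>0$ and $T\ge1$, put
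\[
a_k=\sup_{[0,T]\times\T}|u^{(k)}|,\qquad \ell=\log(3+\e T).
\]
There is a constant $C_f$, independent of $\e$ and $T$, with the following property. If
\[
\log(\e a_j)>C_f\,(j+1)^2\log(2\ell)
\]
for some $j\ge0$, then $\liminf_k2^{-k}\log a_k>0$.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $f$ and $A$, and $\|\cdot\|$ is the supremum norm on $[0,T]\times\T$. Every iterate starts at $f$ and has mean $m$. Hence $a_k\ge\|f\|_\infty>|m|$.

\emph{Step 1: analytic bounds.}
The norm $\|\varphi\|_{(\sigma)}=\sum_ne^{\sigma|n|}|\varphi_n|$ is submultiplicative and is not increased by $\Phi_t$, $t\ge0$. It satisfies $\|\varphi_x\|_{(\sigma')}\le\|\varphi\|_{(\sigma)}/(\sigma-\sigma')$ for $\sigma'<\sigma$. Fix $\sigma>0$ with $\|f\|_{(3\sigma)}<\infty$, and put $\sigma_k=(2+2^{-k})\sigma$ and $b_k=\sup_{t\le T}\|u^{(k)}\|_{(\sigma_k)}$. Then
\[
b_{k+1}\le b_0+\e T\,2^{k+1}\sigma^{-1}b_k^2 .
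\]
Thus $\log(2+b_{k+1})\le2\log(2+b_k)+C(k+\ell)$, and so $b_k\le\exp(C2^k\ell)$.

Fix $k$, and write $w=u^{(k+1)}$ and $g=(u^{(k)})^2$, so that
\begin{equation}\label{eq:w}
w_t=Aw-\e g_x .
\end{equation}
By this equation, its analogue for $u^{(k)}$, and $\e\le e^\ell$, each $\varphi\in\{w,w_t,g_t\}$ satisfies $\sup_t\|\varphi\|_{(\sigma)}\le\exp(C2^k\ell)$.

\emph{Step 2: spatial derivatives.}
For $K\ge1$, splitting the sum at $|n|=K$ gives
\[
\sum_n|n|^3|\varphi_n|\le2K^4\|\varphi\|+Ce^{-\sigma K/2}\|\varphi\|_{(\sigma)} .
\]
Take $K$ to be a large multiple of $2^k\ell$, so that the last term is at most $1$. This additive error can be absorbed because $a_k,a_{k+1}\ge\|f\|_\infty$. With $\Lambda=\Lambda_k=C(2^k\ell)^4\ge1$, we obtain
\begin{equation}\label{eq:bern}
\|Aw\|\le\Lambda a_{k+1},\qquad
\|Aw_t\|\le\Lambda(\|w_t\|+a_{k+1}),\qquad
\|g_{xt}\|\le\Lambda(\|g_t\|+a_k^2).
\end{equation}
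At each time, $u^{(k)}$ takes the value $m$ somewhere. Therefore
\[
\pi\|g_x\|\ge a_k^2-m^2\ge\big(1-m^2/\|f\|_\infty^2\big)a_k^2 .
\]
Enlarging the constant in $\Lambda$ and using \eqref{eq:w}, we get
\begin{equation}\label{eq:coercive}
\e a_k^2\le\Lambda Z,\qquad\text{where } Z=\|w_t\|+\Lambda a_{k+1}.
\end{equation}

\emph{Step 3: time derivatives.}
We claim that $\|\partial_tu^{(k)}\|\le\omega_ka_k$, where $\omega_0=C\ge1$ and $\omega_{k+1}=18\Lambda_k^2\omega_k$. The case $k=0$ holds because $\|\partial_tu^{(0)}\|\le\|Af\|_{(0)}$. Assume the claim for $k$. Then $\|g_t\|\le2\omega_ka_k^2$. Differentiating \eqref{eq:w} and using \eqref{eq:bern} and \eqref{eq:coercive},
\[
\|w_{tt}\|\le\Lambda Z+3\e\Lambda\omega_ka_k^2\le4\Lambda^2\omega_kZ .
\]
Taylor's formula gives Landau's inequality $\|w_t\|\le2a_{k+1}/h+h\|w_{tt}\|/2$ for $0<h\le T/2$. With $h=(4\Lambda^2\omega_k)^{-1}$, it yields
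\[
Z\le(\Lambda+8\Lambda^2\omega_k)a_{k+1}+Z/2 .
\]
Hence $Z\le\omega_{k+1}a_{k+1}$, which proves the claim for $k+1$.

\emph{Step 4: growth.}
By \eqref{eq:coercive}, $\e a_k^2\le\Lambda_k\omega_{k+1}a_{k+1}$. Also $\log(\Lambda_k\omega_{k+1})\le C(k+1)^2\log(2\ell)$. So $x_k=\log(\e a_k)$ satisfies
\[
x_{k+1}\ge2x_k-C(k+1)^2\log(2\ell).
\]
Since $\sum_{r\ge1}(j+r)^22^{-r}\le6(j+1)^2$, it follows that
\[
2^{j-k}x_k\ge x_j-6C(j+1)^2\log(2\ell)\qquad(k\ge j).\qedhere
\]
\end{proof}

For KdV, put $v^{(k)}=\Phi_{-t}u^{(k)}$. The sweep becomes $\partial_tv^{(k+1)}=\e B_t(v^{(k)},v^{(k)})$, $v^{(k+1)}(0)=f$, where
\[
B_t(v,w)_n=-in\sum_{n_1+n_2=n}e^{-3inn_1n_2t}\,v_{n_1}w_{n_2}.
\]
As in~\cite{bit}, for $v,w$ of mean zero we define $\cN_t(v,w)_0=0$ and
\[
\cN_t(v,w)_n=\sum_{n_1+n_2=n}\frac{e^{-3inn_1n_2t}}{3n_1n_2}\,v_{n_1}w_{n_2}\qquad(n\ne0).
\]
Sums for mean-zero functions run over nonzero indices. Both forms are symmetric and $2\pi$-periodic in $t$, and $\partial_t\cN_t=B_t$.

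Let $\mathcal P$ be the class of finite sums $\sum_Dt^Dp_D(t,x)$ with each $p_D$ smooth and $2\pi$-periodic in both variables. The $p_D$ are unique, and the \emph{degree} is the largest $D$ with $p_D\ne0$. The forms $B_t$ and $\cN_t$ preserve $\mathcal P$ and at most add degrees. A bar denotes the time mean of a periodic function. By integration by parts,
\begin{equation}\label{eq:mean}
\int_0^ts^Dp(s)\dd s-\frac{t^{D+1}}{D+1}\,\bar p\quad\text{lies in $\mathcal P$ and has degree at most }D .
\end{equation}
Define $V_0=f$ and $V_{j+1}=\sum_{a+b=j}\int_0^tB_s(V_a,V_b)\dd s$. By induction, $v^{(k)}$ is a polynomial in $\e$ with coefficients in $\mathcal P$, and its coefficient of $\e^j$ is $V_j$ for $j\le k$.

\begin{lemma}\label{lem:secular}
Let $f$ and $\gamma$ be as in Theorem~\ref{thm:kdv}. Then $\deg V_j\le j/\gamma$. The coefficient $z_D$ of $t^D$ in $V_{\gamma D}$ is independent of $t$ and is not zero.
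\end{lemma}

\begin{proof}
Suppose first that $m\ne0$. By \eqref{eq:mean} and induction, $\deg V_j\le j$, each $z_D$ is independent of $t$, and
\[
(D+1)z_{D+1}=\sum_{a+b=D}\bar B(z_a,z_b),\qquad \bar B(v,w)_n=-in(v_0w_n+v_nw_0).
\]
Thus $z_D$ has mean zero for $D\ge1$, and $z_D=(-2m\partial_x)^Df/D!\ne0$.

Now let $m=0$, and put $G_t(v,w,w')=-2\cN_t(v,B_t(w,w'))$. The formal series $V=\sum\e^jV_j$ satisfies $\partial_t(V-\e\cN_t(V,V))=\e^2G_t(V,V,V)$. So, for $j\ge1$,
\[
V_j=\sum_{a+b=j-1}\cN_s(V_a,V_b)\Big|_{s=0}^{s=t}+\sum_{a+b+c=j-2}\int_0^tG_s(V_a,V_b,V_c)\dd s .
\]
Induction gives $\deg V_j\le j/2$. For $j=2D$, only the integrals with $a,b,c$ all even can have degree $D$. By \eqref{eq:mean} and induction, $z_D$ is independent of $t$ and
\[
Dz_D=\sum_{a+b+c=D-1}\bar G(z_a,z_b,z_c).
\]
In other words, $\zeta(\tau)=\sum_Dz_D\tau^D$ is the unique formal solution of $\zeta'=\bar G(\zeta,\zeta,\zeta)$, $\zeta(0)=f$.

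For $n\ne0$ we have
\[
G_t(\zeta,\zeta,\zeta)_n=\frac{2i}{3}\sum_{\substack{n_1+n_2+n_3=n\\ n_2+n_3\ne0}}
\frac{e^{-3i(n_1+n_2)(n_1+n_3)(n_2+n_3)t}}{n_1}\,\zeta_{n_1}\zeta_{n_2}\zeta_{n_3}.
\]
The time mean keeps the terms with $n_2=-n_1$ or $n_3=-n_1$. By oddness, each of these two families contributes
\[
\zeta_n\sum_{n_1\ne0,n}\frac{\zeta_{n_1}\zeta_{-n_1}}{n_1}=-\frac{\zeta_n^2\zeta_{-n}}{n}
\]
to the sum. Their common term $(-n,n,n)$ has this value too. Hence $\zeta_n'=-\frac{2i}{3n}\zeta_n^2\zeta_{-n}$, and
\[
(z_D)_n=\frac{f_n}{D!}\Big(-\frac{2i|f_n|^2}{3n}\Big)^D .
\]
This is nonzero whenever $f_n\ne0$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
For $v,w$ of mean zero and $n\ne0$,
\[
[B_t(v,w)]_1\le14[v]_2[w]_2,\qquad
[\cN_t(v,w)]_2\le14[v]_2[w]_1,\qquad
n^2|\cN_t(v,w)_n|\le\frac{14}{|n|}[v]_2[w]_2 .
\]
\end{lemma}

\begin{proof}
If $n=n_1+n_2$, then $n^2/(n_1n_2)^2=(n_1^{-1}+n_2^{-1})^2\le2(n_1^{-2}+n_2^{-2})$. The sum of this over $n_1$ is at most $4\pi^2/3<14$, which gives the first two bounds. The third uses also $|n|\le2|n_1n_2|$.
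\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Set $u^{(-1)}=(\e'/\e)^{1/d}u^{(0)}$. Then $\e F(u^{(-1)})=\e'F(u^{(0)})$, so $u^{(0)}$ is the sweep of $u^{(-1)}$. Lemma~\ref{lem:three} therefore applies for all $k\ge0$. In its notation, $a_k>0$ for $k\ge0$, because $u^{(k)}(0)=f$. Put
\[
\rho_k=\frac{a_{k-1}}{a_k},\qquad \eta_k=\delta a_k^{1-d},\qquad \Theta_k=\rho_k^d+\frac{d}{d-1}\eta_k .
\]
The lemma says that $\rho_{k+1}\le\rho_k^d+\eta_k=\Theta_k-\eta_k/(d-1)$. Since $\eta_{k+1}=\rho_{k+1}^{d-1}\eta_k$,
\[
\Theta_{k+1}=\rho_{k+1}^{d-1}\Big(\rho_{k+1}+\frac{d}{d-1}\eta_k\Big)
\le\Big(\Theta_k-\frac{\eta_k}{d-1}\Big)^{d-1}(\Theta_k+\eta_k)\le\Theta_k^d .
\]
The last step is the arithmetic--geometric mean inequality with weights $(d-1)/d$ and $1/d$. Finally, $\rho_0^d=\e'/\e$ and $a_0\ge\|f\|_2$, so $\Theta_0\le\Theta$. Therefore
\[
\frac{\kappa_d}{\e T}\,a_k^{1-d}=\frac{d}{d-1}\eta_k\le\Theta_k\le\Theta^{d^k}.
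\]
Since $a_k\le\sup_{t\le T}\|u^{(k)}\|_{d+1}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Write $\|\cdot\|=\|\cdot\|_2$. By homogeneity, assume $\|f\|=1$, and put $\tau=\e T$. The maps $F_j(y)=\Phi_{-jh}F(\Phi_{jh}y)$ satisfy $\langle SF_j(y),y\rangle\ge\|y\|^{d+1}$. Since $F$ is homogeneous and uniformly continuous on balls, there are $C_1\ge1$ and $\eta\in(0,1]$, independent of $A$, $h$ and $j$, such that
\begin{gather}
\|y\|^d\le\|F_j(y)\|\le C_1\|y\|^d,\notag\\
\langle SF_j(y'),y\rangle\ge\tfrac12\|y\|^{d+1}\quad\text{whenever }\|y'-y\|\le\eta\|y\| .\label{eq:cone}
\end{gather}
With $y^{(k)}_j=\Phi_{-jh}\bar u^{(k)}_j$ and $g_j=F_j(y^{(k)}_j)$, the scheme \eqref{eq:trap} reads
\begin{equation}\label{eq:incr}
y^{(k+1)}_{j+1}-y^{(k+1)}_j=\frac{\tau}{2N}(g_j+g_{j+1}).
\end{equation}
Let $b_k=\max_j\|y_j^{(k)}\|$, $s_k=N\max_j\|y^{(k)}_{j+1}-y^{(k)}_j\|$ and $K=8C_1/\eta$. Then $b_0=1$, $s_0=0$ and $s_{k+1}\le C_1\tau b_k^d$.

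\emph{Early sweeps: $k=0$ or $K^k\le\eta N$.}
Assume inductively that $s_k\le K^kb_k$. Let $y$ be a value $y_j^{(k)}$ of norm $b_k$. Choose a block of $r$ consecutive steps containing its node, with $r=N$ if $k=0$ and $r=\lfloor\eta N/K^k\rfloor$ otherwise. Then $r\ge\eta N/(2K^k)$, and $\|y_j^{(k)}-y\|\le\eta b_k$ on the block. Sum \eqref{eq:incr} over the block, apply $S$, and pair with $y$. By \eqref{eq:cone},
\[
2b_{k+1}b_k\ge\frac{\tau r}{2N}b_k^{d+1},\qquad\text{so}\qquad b_{k+1}\ge\frac{\eta\tau}{8K^k}b_k^d .
\]
This gives $s_{k+1}\le K^{k+1}b_{k+1}$ and continues the induction.

\emph{Late sweeps: $k\ge1$ and $K^k>\eta N$.}
Suppose that $b_k^d\ge2C_1$. Then $\|g_0\|\le C_1\le b_k^d/2$, while $\max_j\|g_j\|\ge b_k^d$. So some $j$ has
\[
\|g_j+g_{j+1}\|\ge\|g_{j+1}\|-\|g_j\|\ge\frac{b_k^d}{2N}.
\]
By \eqref{eq:incr}, $b_{k+1}\ge\tau b_k^d/(8N^2)\ge\eta^2\tau b_k^d/(8K^{2k})$.

In both cases $b_{k+1}\ge\tau K^{-2(k+1)}b_k^d$. Choose $\tau\ge1$ so large that
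\[
d^{-1}\log\tau-2\log K\sum_{i\ge1}i\,d^{-i}\ge\log(2C_1).
\]
Induction then shows that $d^{-k}\log b_k\ge\log(2C_1)$ for every $k\ge1$. At each stage this supplies the assumption made for the late sweeps, and it proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kdv}]
Let $a_k$ be as in Lemma~\ref{lem:escape}. At times $t\in2\pi\mathbb N$ we have $\Phi_t=I$. So if $v^{(k)}=\sum_it^ip_i$, then at those times $u^{(k)}(t,x_0)$ equals the polynomial $Q(t)=\sum_it^ip_i(0,x_0)$.

\emph{Part (a).}
If $m\ne0$, then $v^{(1)}$ has degree one, with leading coefficient $\e z_1$. If $m=0$, then $V_1$ is periodic and
\[
v^{(2)}=f+\e V_1+\e^2V_2+\e^3\int_0^tB_s(V_1,V_1)\dd s .
\]
This has degree at most one, and its coefficient of $t$ is $\e^2z_1+\e^3\overline{B_t(V_1,V_1)}$. Since $z_1\ne0$, the coefficient vanishes identically for at most one $\e>0$. Apart from that value, $Q$ is nonconstant for $k=\gamma$ and a suitable $x_0$. Thus $a_\gamma\ge cT$ for large $T$, and Lemma~\ref{lem:escape} applies with $j=\gamma$ once $T$ is large enough.

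\emph{Part (b), upper bound.}
Fix an integer $D\ge2/\theta$, put $k=\gamma D$, and choose $x_0$ with $z_D(x_0)\ne0$. The degree of $Q$ is at most some $J\ge D$ independent of $\e$. By Lemma~\ref{lem:secular}, its coefficient of $t^D$ is $\e^{\gamma D}(z_D(x_0)+O(\e))$.

For $T\ge2\pi J$, let $r=\lfloor T/(2\pi J)\rfloor$. The polynomial $s\mapsto Q(2\pi rs)$ is bounded by $a_k$ at $s=0,\dots,J$. By Lagrange interpolation, its coefficients are at most $C_Ja_k$ in modulus. Hence $a_k\ge c(\e^\gamma T)^D$ for small $\e$, with $c>0$ independent of $\e$ and $T$. At $T=\e^{-\gamma-\theta}$ this gives $\e a_k\ge c/\e$. Since $\ell=O(\log(1/\e))$, Lemma~\ref{lem:escape} applies for small $\e$.

\emph{Part (b), lower bound for $m\ne0$.}
Define the majorants
\[
\tilde v^{(0)}_n=|f_n|,\qquad
\tilde v^{(k+1)}_n=|f_n|+\e|n|\int_0^t\sum_{n_1+n_2=n}\tilde v^{(k)}_{n_1}\tilde v^{(k)}_{n_2}\dd s .
\]
By induction, $|v_n^{(k)}|\le\tilde v_n^{(k)}$ and $|v_n^{(k+1)}-v_n^{(k)}|\le\tilde v_n^{(k+1)}-\tilde v_n^{(k)}$. The right sides are polynomials in $\tau=\e t$ with nonnegative coefficients. Let $H_k(\tau,\sigma)=\sum_ne^{\sigma|n|}\tilde v_n^{(k)}$. Since $|n|\le|n_1|+|n_2|$, the power series $H_{k+1}$ is dominated coefficientwise by $H_0+\int_0^\tau\partial_\sigma(H_k^2)$. So every $H_k$ is dominated by the formal solution of
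\[
\partial_\tau H=\partial_\sigma(H^2),\qquad H(0,\sigma)=H_0(\sigma).
\]
This series converges near the origin by the Cauchy--Kovalevskaya theorem. For $\e T\le c_f$, we conclude that $\sum_k\sup|u^{(k+1)}-u^{(k)}|\le H(\e T,0)<\infty$.

\emph{Part (b), lower bound for $m=0$.}
We use Theorem~\ref{thm:clip} with $M=\infty$; its proof below is independent of this one. The conservation laws give $R$, depending only on $f$, such that $[u(t)]_2\le R/2$ for all $t$ and all $\e\le1$. Take $\lambda=280\e R$ and $T=\lambda^{-2}\log2$. Then \eqref{eq:cliperr} bounds the error by $2R\,4^{-k}$. Hence $[u^{(k)}]_2\le R$ for $k\ge1$, and the same holds for $k=0$. The clip is never active, so the ordinary iterates coincide with the clipped ones and converge uniformly on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
The map $\Pi$ commutes with $\Phi_t$ and is $1$-Lipschitz in each coefficient. Put $\beta=14\e R$, $v=\Phi_{-t}u$, $v^{(k)}=\Phi_{-t}u^{(k)}$ and $v^{(-1)}=0$. Define
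\[
e^{(k)}=v^{(k)}-v,\qquad p^{(k)}=\Pi v^{(k)}+v,\qquad w^{(k)}=\Pi v^{(k)}-v .
\]
Then $[p^{(k)}]_2\le2R$. Since $\Pi v=v$, also $[w^{(k)}]_2\le[e^{(k)}]_2$. For $k\ge-1$, Lemma~\ref{lem:bilinear} gives
\begin{equation}\label{eq:edot}
\dot e^{(k+1)}=\e P_MB_t(p^{(k)},w^{(k)}),\qquad [\dot e^{(k+1)}]_1\le2\beta[e^{(k)}]_2 .
\end{equation}
The same lemma gives $[\dot v^{(k)}]_1,[\dot v]_1\le\beta R$. So the coefficients of $p^{(k)}$ and $w^{(k)}$ are Lipschitz in $t$, and $[\dot p^{(k)}]_1,[\dot w^{(k)}]_1\le2\beta R$ almost everywhere.

We need a bound on $\dot w^{(k)}$ that is small when the error is small. Let $k\ge0$. Where $n^2|v_n^{(k)}|<R$, we have $\dot w_n^{(k)}=\dot e_n^{(k)}$. Elsewhere $n^2|w_n^{(k)}|\ge R/2$, so $|n||\dot w_n^{(k)}|\le2\beta R\le4\beta[e^{(k)}]_2$. With \eqref{eq:edot}, this yields
\begin{equation}\label{eq:wdot}
[\dot w^{(k)}]_1\le2\beta[e^{(k-1)}]_2+4\beta[e^{(k)}]_2\qquad\text{almost everywhere}.
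\end{equation}

Let $r=\beta/\lambda\le1/5$ and $E_k=\sup_{t\le T}\exp(-\lambda^2t)[e^{(k)}(t)]_2$. For $|n|\le\lambda$, integrating \eqref{eq:edot} gives
\[
n^2|e_n^{(k+1)}(t)|\le\lambda\int_0^t2\beta E_k\exp(\lambda^2s)\dd s\le2rE_k\exp(\lambda^2t).
\]
For $\lambda<|n|\le M$, we integrate by parts, using $\partial_t\cN_t=B_t$ and $w^{(k)}(0)=0$:
\[
e_n^{(k+1)}(t)=\e\,\cN_t(p^{(k)},w^{(k)})_n-\e\int_0^t\Big(\cN_s(\dot p^{(k)},w^{(k)})+\cN_s(p^{(k)},\dot w^{(k)})\Big)_n\dd s .
\]
This is valid term by term, since the bounds above make all the series converge absolutely and uniformly. By Lemma~\ref{lem:bilinear} and \eqref{eq:wdot},
\[
n^2|e_n^{(k+1)}(t)|\le2r[e^{(k)}(t)]_2+\int_0^t\Big(10\beta^2[e^{(k)}]_2+4\beta^2[e^{(k-1)}]_2\Big)\dd s .
\]
The modes $|n|>M$ vanish. Combining the two ranges,
\[
E_{k+1}\le(2r+10r^2)E_k+4r^2E_{k-1}\le4rE_k+4r^2E_{k-1}.
\]
We have $E_{-1},E_0\le R$ and $\frac45+\frac4{25}<1$, so induction gives $E_k\le R(5r)^k$. This is \eqref{eq:cliperr}. The last assertion follows on taking $\lambda^2=k/(2T)$ and $C=2\exp(1)\cdot70^2$.
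\end{proof}

\end{document}
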